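# Orthogonal Flattening in LoRA: Subspace Rotation, Long Memory, and a Phase Transition at Stable Rank r/4

Claude

*Autonomous unpublished manuscript*

## Abstract

To promote subspace rotation in reinforcement learning with low-rank adaptation (LoRA), Liu, Wang, Dong and Lei flatten the singular values of the part of each update that lies outside the adapter's current span. We ask how much rotation this rule creates and where the subspace goes. We consider arbitrary smooth objectives with Kronecker-factored Gaussian gradient noise. At small learning rates, the rule approaches the same subspace and normalized spectrum as plain SGD. It rotates more on the way, but this extra rotation is estimation error, and it has a phase transition. Let $r$ be the adapter rank and $\mathrm{sr}$ the stable rank of the noise. If $\mathrm{sr}<r/4$, the rotation remaining after step $t$ is of order $t^{-2\kappa}$ instead of $1/t$, for an explicit $\kappa\le\sqrt{\mathrm{sr}/r}$. The threshold is sharp in high dimension. Below it, the adapter trained for $\Theta(1/\eta)$ steps at learning rate $\eta$ fluctuates at order $\eta^{\kappa}\gg\sqrt\eta$, and the first $O(1)$ minibatches determine this fluctuation. In wide layers, the slowdown extends to Adam directions under a nondegeneracy condition. A linear warm-up moves the threshold to $r/16$.

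## 1 Introduction

LoRA [Hu et al., 2022] adapts a frozen weight $W_0$ by a product $B_tA_t$, with $B_t\in\mathbb R^{d\times r}$ initialized at zero. Liu et al. [2026] observed that, at small learning rates, reinforcement learning turns the column space of $B_t$ faster than supervised fine-tuning does. To encourage this motion they proposed the update

$$
B_{t+1}=B_t+\eta\,\mathcal T_{B_t}(D_t),\qquad \mathcal T_B(D):=P_BD+\mathcal M(Q_BD). \tag{1}
$$

Here $D_t$ is the base optimizer's direction, $P_B$ projects onto the column space of $B$, and $Q_B=I-P_B$. The map $\mathcal M$ equalizes the nonzero singular values and preserves the Frobenius norm. On matrices of rank $r$,

$$
\mathcal M(X)=r^{-1/2}\|X\|_F\,X(X^\top X)^{-1/2}.
$$

We call (1) *orthogonal flattening*, and we call the Muon-type update $\mathcal M(D_t)$ *full flattening*.

Orthogonal flattening had the best mean accuracy in six of their eight reinforcement learning settings, but their theorems concern unflattened SGD. The rule has a feature that SGD, Adam and Muon lack. It depends on the *span* of $B_t$, so past updates affect future ones at full strength however small $B_t$ is. This leads to our question:

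> *How much rotation does orthogonal flattening create, where does the subspace go, and how long does the adapter remember its first updates?*

### 1.1 Our Contributions

**Noise-driven rotation has a phase transition (Theorem 3).** In the small-rate limit, the adapter has the same asymptotic direction as under SGD. We find the limit law of the rotation that remains after a late checkpoint. Its mean always exceeds that for SGD, and the gap is polynomial when $\mathrm{sr}<r/4$.

**Coherent motion changes by a bounded factor (Theorem 5).** Each coordinate of the initial deterministic motion out of the span is multiplied by an explicit factor in $(0,2)$. At least one factor is below one.

**The first minibatches dominate the run-to-run variation (Theorem 6).** With both factors trained for $\Theta(1/\eta)$ steps, we identify the leading fluctuation exactly. Below the threshold it has order $\eta^\kappa$, so the usual $\sqrt\eta$ scaling fails.

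**The slowdown is not specific to Gaussian noise or SGD (Theorem 7).** In wide layers it holds for nondegenerate directions with exponentially fading memory.

### 1.2 Related Work

**Flattened updates.** Liu et al. [2026] introduced rule (1) and the overlap diagnostic we use. To our knowledge, the rule has not been analyzed. Kang et al. [2026] prove uniform spectral growth for a deterministic flow modeling Muon [Jordan et al., 2024] on LoRA factors. Xie [2026] and Chen et al. [2026] study the mean response of the polar map under gradient noise, and our gains $\kappa_{ij}$ are response coefficients of that kind. Those works flatten the whole update, so the coefficients rescale the drift. Under (1) they become decay exponents. Our noise model uses the Kronecker approximation of Martens and Grosse [2015].

**Reinforced processes.** Three regimes separated by an eigenvalue $1/2$ are classical for urns [Janson, 2004], elephant random walks [Schütz and Trimper, 2004; Maulik et al., 2024] and stochastic approximation. We use the version of Zhang [2016]. Excluding atoms through a central limit theorem for a martingale tail is also a known device for urns. The new steps here are the reduction of (1) to such a process, a monotonicity property that gives global convergence, the stable-rank threshold, and the passage to $\Theta(1/\eta)$ steps.

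**Fluctuations of training.** Diffusion approximations of SGD have noise of order $\sqrt\eta$ [Li et al., 2019]. They require a regular drift, whereas the drift of (1) is discontinuous exactly at the LoRA initialization.

## 2 Theoretical Analysis of Orthogonal Flattening

**Model.** We train one adapter on a smooth objective $L$, such as a negative expected reward. At initialization, the SGD direction for $B$ is $\mu+\xi$. Its mean $\mu=-\nabla L(W_0)A_0^\top$ has rank $r$. The noise $\xi$ is Gaussian, with an arbitrary positive definite row covariance and with column covariance $\Omega\in\mathbb R^{r\times r}$. Write $\omega_1\ge\dots\ge\omega_r$ for the eigenvalues of $\Omega$ and $\bar\omega$ for their mean. The stable rank of the noise is

$$
\mathrm{sr}:=\operatorname{tr}\Omega/\omega_1\in(1,r].
$$

**Small-rate regime.** As $\eta\to0$, the rescaled factor $B_t/\eta$ converges to a self-interacting walk $S_t$. Subspace overlaps do not depend on scale, so this walk describes them at small learning rates. Let $R_s$ be one minus the overlap between $S_s$ and $S_t$, in the limit $t\to\infty$.

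**Theorem 1 (Informal main theorem).** *There is an explicit exponent $0<\kappa\le\sqrt{\mathrm{sr}/r}$, with equality in the high-dimensional limit, such that:*

1. ***Destination.*** *$S_t/t\to\mu$ almost surely, as for SGD.*
2. ***Rotation.*** *$R_s$ has order $1/s$, $(\log s)/s$ or $s^{-2\kappa}$ when $\kappa>\frac12$, $\kappa=\frac12$ or $\kappa<\frac12$, respectively. For SGD it has order $1/s$.*
3. ***Memory.*** *If $\kappa<\frac12$, the factors after $\Theta(1/\eta)$ steps fluctuate at order $\eta^\kappa$. To any fixed relative accuracy and confidence, the fluctuation is determined by a number of initial minibatches that does not depend on $\eta$.*

Appendix A contains the formal statements and Appendix B the proofs.

**Mechanisms.** The update inside the span enlarges the adapter together with any error in its span. Only the orthogonal update can correct that error. Along the $j$th eigenvector of $\Omega$, flattening multiplies the correction by about $k_j=\sqrt{\bar\omega/\omega_j}$. Minibatch $s$ then enters the span at step $t$ with weight about $k_js^{k_j-1}t^{-k_j}$, instead of $1/t$.

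Unequal weights always increase the variance. When $k_j<\frac12$, the series $\sum_s s^{2k_j-2}$ converges, so the earliest minibatches carry most of the variance. Full flattening has no such feedback, since its increments do not depend on the span.

**Implications for optimizer design.** A lower overlap with a reference checkpoint need not indicate exploration. Here it reflects a worse estimate, at that checkpoint, of a destination shared with SGD.

Below the threshold, reaching subspace error $\varepsilon$ takes order $\varepsilon^{-1/(2\kappa)}\ge\varepsilon^{-\frac12\sqrt{r/\mathrm{sr}}}$ steps. At fixed stable rank, this bound worsens as the adapter rank grows. For the rank $r=16$ used by Liu et al., the slow phase occurs whenever one direction carries more than a quarter of the noise energy.

Their experiments with this rule use no warm-up. A linearly growing learning rate doubles every exponent (Corollary 4). In high dimension, this removes the slow phase of the small-rate walk for all $r\le16$.

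## 3 Conclusion

Orthogonal flattening increases noise-driven rotation by averaging gradients with unequal weights. Below stable rank $r/4$, the adapter has long memory of its first updates.

These results are asymptotic, assume a mean update of full rank, and do not explain the reported accuracy gains. The exact limit laws are for SGD directions. For Adam we treat only the wide, small-rate limit under a nondegeneracy assumption. There we prove the slowdown but do not exclude the worse possibility that the span never settles.

## References

- X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.
- P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
- S. Janson. Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Process. Appl.* 110, 2004.
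- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- C. Kang, J. Yun, B. Shin, Y. Cho, C. Yun. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, 2026.
- Q. Li, C. Tai, W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR* 20, 2019.
- C. Liu, Z. Wang, Y. Dong, Q. Lei. Spectral and subspace dynamics of LoRA in supervised fine-tuning and reinforcement learning. arXiv:2611.08414, 2026.
- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
- K. Maulik, P. Roy, T. Sadhukhan. Asymptotic properties of generalized elephant random walks. arXiv:2406.19383, 2024.
- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
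- G. Schütz, S. Trimper. Elephants can always remember. *Phys. Rev. E* 70, 2004.
- X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.
- L.-X. Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* 26, 2016. arXiv:1602.05708.

## A Complete Theoretical Results

### A.1 Setting

**Training rule.** Let $Z_t$ be independent standard Gaussian matrices, shared by the runs at all learning rates. Put $W_t=W_0+B_tA_t$ and

$$
G_t=-\nabla L(W_t)+\Sigma(W_t)^{1/2}Z_t\,\Gamma(W_t)^{1/2}.
$$

Starting from $B_0=0$ and a fixed $A_0$, the pair $\theta_t=(B_t,A_t)$ follows

$$
B_{t+1}=B_t+\eta\,\mathcal T_{B_t}(G_tA_t^\top),\qquad A_{t+1}=A_t+\eta B_t^\top G_t.
$$

The *mean field* is $F(\theta):=\eta^{-1}\mathbb E[\theta_{t+1}-\theta_t\mid\theta_t=\theta]$. The *small-rate walk* is

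$$
S_0=0,\qquad S_{t+1}=S_t+\mathcal T_{S_t}(\mu+\xi_t), \tag{2}
$$

where $\mu=-\nabla L(W_0)A_0^\top$ and $\xi_t=\Sigma(W_0)^{1/2}Z_t\Gamma(W_0)^{1/2}A_0^\top$. Thus $\Omega=A_0\Gamma(W_0)A_0^\top$.

**Observables.** Matrix norms are Frobenius unless marked. For $B,B'$ of rank $r$, one minus the overlap is

$$
\operatorname{rot}(B,B'):=1-\tfrac1r\operatorname{tr}(P_BP_{B'})=\tfrac1r\|Q_BB'(B'^\top B')^{-1/2}\|^2. \tag{3}
$$

Its quadratic part at $\mu$ is $|y|_\mu^2:=\frac1r\|Q_\mu y(\mu^\top\mu)^{-1/2}\|^2$.

### A.2 Assumptions

**Assumption 1 (Finite width).** We have $r\ge2$ and $d\ge2r+1$. The maps $L,\Sigma,\Gamma$ are smooth, $\Sigma$ and $\Gamma$ are positive definite, and $\mu$ has rank $r$.

The last condition holds for almost every $A_0$ if $\nabla L(W_0)$ has rank at least $r$. Theorem 7 uses the following assumption instead.

**Assumption 2 (Wide layers).** The directions $D_t=\mu+\xi_t$ in (2) are deterministic, with $r\ge2$ columns in a Hilbert space, and $\mu$ has rank $r$. Let $H_s$ project onto the span of the columns of $\mu,D_0,\dots,D_{s-1}$. For some $\lambda\in(0,1)$, $c,C>0$ and $\Omega$:

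- *Fading memory:* $\|H_s\xi_t\|\le C\lambda^{t-s}$ for $0\le s\le t$, and $\|\xi_t^\top\xi_t-\Omega\|\le C\lambda^t$.
- *Nondegeneracy:* $\|\sum_tQ_\mu\xi_tw_t\|^2\ge c\sum_t|w_t|^2$ for all finite sequences $w_t\in\mathbb R^r$.

This describes entrywise optimizers as $d\to\infty$. Give the rows i.i.d. types. Conditional on the types, let the row gradients at initialization be uniformly bounded, independent across rows, and i.i.d. in time. By the law of large numbers, the matrices $d^{-1}D_s^\top D_t$ converge to Gram matrices in the $L^2$ space of one row. Rotations at fixed steps are continuous functions of these Gram matrices under nondegeneracy.

For Adam with a positive stabilizer, changing the gradients older than $k$ steps changes the direction by $O(\max\{\beta_1,\sqrt{\beta_2}\}^k)$. This gives fading memory, with $\mu$ the stationary mean direction given the type. Nondegeneracy holds for SGD and bias-corrected momentum when the row noise has positive definite covariance, because a bounded two-term filter inverts momentum. For general Adam it is an assumption.

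### A.3 Gains

Let $(\omega_j,v_j)$ be the eigenpairs of $\Omega$. Let $(p_i,o_i)$ be those of $\Sigma(W_0)$ compressed to the range of $Q_\mu$. The matrices $E_{ij}=o_iv_j^\top$ form an orthonormal basis of the perturbations orthogonal to the span of $\mu$.

For $X\in\mathbb R^{(d-r)\times r}$ with independent entries $X_{ij}\sim\mathcal N(0,p_i\omega_j)$, define

$$
\kappa_{ij}:=\frac{\mathbb E[X_{ij}\mathcal M(X)_{ij}]}{p_i\omega_j},\qquad \nu_{ij}:=\mathbb E[\mathcal M(X)_{ij}^2],\qquad \kappa:=\min_{i,j}\kappa_{ij}.
$$

Let $\mathcal Y:=\operatorname{span}\{E_{ij}:\kappa_{ij}=\kappa\}$.

**Proposition 2 (Gains and stable rank).** *Under Assumption 1, we have $0<\kappa<1$, $\nu_{ij}>\kappa_{ij}^2p_i\omega_j$, and*

$$
\kappa\le\sqrt{\mathrm{sr}/r}.
$$

*If $r$ and $\Omega$ are fixed and $\sum_ip_i/\max_ip_i\to\infty$, then $\kappa\to\sqrt{\mathrm{sr}/r}$.*

Hence $\mathrm{sr}<r/4$ forces $\kappa<\frac12$ in every admissible dimension, and the constant $1/4$ cannot be increased.

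### A.4 Main theorems

The first theorem gives the destination of the subspace and the rotation remaining after step $s$.

**Theorem 3 (Noise-driven rotation).** *Under Assumption 1, almost surely, $B_t/\eta\to S_t$ as $\eta\to0$ for every $t$, and $S_t/t\to\mu$ as $t\to\infty$. Thus $R_s=\operatorname{rot}(\mu,S_s)$. With independent standard Gaussians $\gamma_{ij}$, put $\chi(V):=|\sum_{ij}V_{ij}^{1/2}\gamma_{ij}E_{ij}|_\mu^2$.*

1. *If $\kappa>\frac12$, then $sR_s\Rightarrow\chi(V)$ with $V_{ij}=\nu_{ij}/(2\kappa_{ij}-1)>p_i\omega_j$.*
2. *If $\kappa=\frac12$, then $(s/\log s)R_s\Rightarrow\chi(V)$ with $V_{ij}=\nu_{ij}\mathbf 1\{\kappa_{ij}=\frac12\}$.*
3. *If $\kappa<\frac12$, there is a random $Y\in\mathcal Y$ whose law has no atoms such that, almost surely,*

$$
s^\kappa(S_s/s-\mu)\to Y,\qquad s^{2\kappa}R_s\to|Y|_\mu^2>0.
$$

For SGD, $S_t$ is a Gaussian random walk and $sR_s\Rightarrow\chi(V)$ with $V_{ij}=p_i\omega_j$. Every coordinate of the error is therefore larger under orthogonal flattening, even in the first regime.

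**Corollary 4 (Linear warm-up).** *If the increment at step $t$ of (2) is multiplied by $t+1$, then $S_t/\binom{t+1}2\to\mu$ almost surely. The three limits for $R_s$ hold with $(\kappa_{ij},\nu_{ij})$ replaced by $(2\kappa_{ij},4\nu_{ij})$.*

The next two theorems concern training time $\tau=\eta t$ of order one, during which the gradient and both factors change. Let $\mu':=-\nabla^2L(W_0)[\mu A_0]A_0^\top$.

**Theorem 5 (Coherent rotation).** *Under Assumption 1, the equation $\dot{\bar\theta}=F(\bar\theta)$ has a unique maximal solution $\bar\theta=(\bar B,\bar A)$ with both factors of rank $r$ and $(\bar\theta(\tau)-\theta_0)/\tau\to(\mu,0)$ as $\tau\downarrow0$. Call its interval of existence $(0,\tau_*)$. Then*

$$
\langle\bar B(\tau),E_{ij}\rangle=\frac{2\kappa_{ij}}{1+\kappa_{ij}}\cdot\frac{\tau^2}2\langle\mu',E_{ij}\rangle+O(\tau^3).
$$

Gradient flow has the same expansion without the first factor.

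**Theorem 6 (Fluctuation of the trained adapter).** *Under Assumption 1, fix $\tau\in(0,\tau_*)$, put $t=\lfloor\tau/\eta\rfloor$, and let $\eta\to0$. Then $\theta_t-\bar\theta(\tau)$ is $O_P(\sqrt\eta)$ if $\kappa>\frac12$, and $O_P(\sqrt{\eta\log(1/\eta)})$ if $\kappa=\frac12$. If $\kappa<\frac12$, then*

$$
\eta^{-\kappa}\big(\theta_t-\bar\theta(\tau)\big)\to\Psi_\tau Y\quad\text{in probability}.
$$

*Here $Y$ is the limit in Theorem 3 and $\Psi_\tau$ is a deterministic injective linear map on $\mathcal Y$. As $\tau\downarrow0$, $\Psi_\tau y=\tau^{1-\kappa}\{(y,0)+O(\tau)\|y\|\}$.*

The limit is almost surely nonzero. For small $\tau$ it also appears in the weight $W_t$, whose rescaled fluctuation tends to $\tau^{1-\kappa}\{YA_0+O(\tau)\|Y\|\}\ne0$. Moreover, $Y=\lim_TT^\kappa(S_T/T-\mu)$, and $S_T$ depends only on the first $T$ minibatches. This gives item 3 of Theorem 1. For SGD and full flattening, the mean field is smooth at $\theta_0$, so their fluctuations are $O_P(\sqrt\eta)$ by Fact 3.

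The last theorem drops Gaussianity and independence in time.

**Theorem 7 (Wide layers and Adam directions).** *Under Assumption 2, set $\kappa:=\sqrt{\mathrm{sr}/r}$. Without flattening, and with full flattening, $\operatorname{rot}(\mu,S_t)\asymp1/t$. With orthogonal flattening, either $\limsup_t\operatorname{rot}(S_t,S_{t+1})>0$, or $S_t/t\to\mu$ and*

$$
\operatorname{rot}(\mu,S_t)\asymp\begin{cases}1/t,&\mathrm{sr}>r/4,\\(\log t)/t,&\mathrm{sr}=r/4,\\t^{-2\kappa},&\mathrm{sr}<r/4.\end{cases}
$$

*Suppose also that $H_t\xi_t=0$ and $\xi_t^\top\xi_t=\Omega$ for all $t$, as for SGD or sign directions. Then the second alternative holds, and for every $t\ge1$,*

$$
\operatorname{rot}(\mu,S_t)\ge\tfrac1r\operatorname{tr}\{\Omega(\Omega+t\mu^\top\mu)^{-1}\}.
$$

*The right side is the exact value for both of the other rules.*

Since $\sqrt{\operatorname{rot}}$ is a metric on subspaces, either alternative gives $\limsup_tt^{2\kappa}\operatorname{rot}(\mu,S_t)>0$ when $\mathrm{sr}<r/4$.

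## B Complete Proofs

### B.1 Proof architecture

Section B.2 proves a monotonicity property of $\mathcal M$ and Proposition 2. Section B.3 rewrites constant-rate training as a stochastic approximation with step $1/t$. Sections B.4–B.7 prove the theorems, and Section B.8 states the standard tools.

Constants $c,C$ may change between lines and never depend on $\eta$, $t$, or the auxiliary parameters $T,\epsilon$. We repeatedly use two facts. The map $\mathcal M$ commutes with isometries on either side, including sign changes of rows and columns. Also, $\|\mathcal T_B(D)\|=\|D\|$.

### B.2 Monotonicity and gains

The polar factor is monotone, being the gradient of the nuclear norm. The map $\mathcal M$ is not: for $X=\operatorname{diag}(5,5)$ and $X'=\operatorname{diag}(8,1)$, we have $\langle X-X',\mathcal M(X)-\mathcal M(X')\rangle=5-\sqrt{65/2}<0$. It is nevertheless monotone in each row.

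**Lemma 8 (Row monotonicity).** *If $X\ne X'$ differ in only one row and their other rows have rank $r$, then $\langle X-X',\mathcal M(X)-\mathcal M(X')\rangle>0$.*

*Proof.* Write $X-X'=E=\mathbf ev^\top$, with $\mathbf e$ a coordinate vector. It suffices to show $\langle E,D\mathcal M[E]\rangle>0$ at every point of the segment.

After a right rotation, such a point equals $U\mathsf S$, with $U^\top U=I$ and $\mathsf S=\operatorname{diag}(\sigma_j)\succ0$. Put $n=\|\mathsf S\|$ and $u=U^\top\mathbf e$. The other rows have rank $r$, so $\mathbf e$ is outside the column space and $|u|<1$.

Differentiating the polar decomposition gives $E=\dot U\mathsf S+U\dot{\mathsf S}$, with $U^\top\dot U$ skew and $\dot{\mathsf S}$ symmetric. Hence

$$
(U^\top\dot U)_{ij}=\frac{u_iv_j-u_jv_i}{\sigma_i+\sigma_j},\qquad (I-UU^\top)\dot U=(I-UU^\top)E\mathsf S^{-1}.
$$

Since $\sqrt r\,\mathcal M=nU$ and $\dot n=u^\top\mathsf Sv/n$,

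$$
\sqrt r\,\langle E,D\mathcal M[E]\rangle=n\sum_{i<j}\frac{(u_iv_j-u_jv_i)^2}{\sigma_i+\sigma_j}+(1-|u|^2)\,n\sum_j\frac{v_j^2}{\sigma_j}+\frac{(u^\top\mathsf Sv)(u^\top v)}n.
$$

Write $v=\alpha u+w$ with $w\perp u$. Because $\sigma_j\le n$, the first term is at least $\frac12|u|^2|w|^2$ and the second is at least $(1-|u|^2)|v|^2>0$. The third equals

$$
\frac{|u|^2}n\Big\{(\alpha u+\tfrac w2)^\top\mathsf S(\alpha u+\tfrac w2)-\tfrac14w^\top\mathsf Sw\Big\}\ge-\tfrac14|u|^2|w|^2.
$$

The sum is positive. ∎

**Lemma 9 (Positive mean response).** *Let $Q$ be an orthogonal projector of rank $d-r$, and let $y=Qy\ne0$. Then $\langle y,\mathbb E\mathcal M(y+Q\xi_0)\rangle>0$.*

*Proof.* Use an eigenbasis of $Q\Sigma(W_0)Q$ on the range of $Q$. In this basis the $d-r$ noise rows are independent, centered, nondegenerate Gaussians.

Let $X=y+Q\xi_0$, and obtain $X'$ by replacing $y_i$ with $-y_i$ in row $i$. Negating row $i$ of $X'$ gives a matrix with the law of $X$. Therefore $\mathbb E\mathcal M(X')_i=-\mathbb E\mathcal M(X)_i$, and

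$$
4\langle y_i,\mathbb E\mathcal M(X)_i\rangle=\mathbb E\langle X-X',\mathcal M(X)-\mathcal M(X')\rangle.
$$

The other $d-r-1\ge r$ rows have rank $r$ almost surely. By Lemma 8, the right side is positive whenever $y_i\ne0$. Sum over $i$. ∎

**Proof of Proposition 2.**

*Positivity.* Let $X$ be as in Section A.3, and obtain $X'$ by negating the single entry $X_{ij}$. The two matrices have the same law, so

$$
2p_i\omega_j\kappa_{ij}=\mathbb E\big[X_{ij}\{\mathcal M(X)_{ij}-\mathcal M(X')_{ij}\}\big]. \tag{4}
$$

The integrand is almost surely positive by Lemma 8.

*Strict inequalities.* Cauchy–Schwarz gives $\nu_{ij}\ge\kappa_{ij}^2p_i\omega_j$. By continuity, equality would force $\mathcal M(X)_{ij}=\kappa_{ij}X_{ij}$ for every $X$ of rank $r$. Take $X$ with exactly $r$ nonzero entries, in distinct rows and columns, including $X_{ij}=1$. Then $\mathcal M(X)_{ij}=\|X\|/\sqrt r$ depends on the other entries, so the inequality is strict. Since $\sum\nu_{ij}=\sum p_i\omega_j$, it follows that $\kappa<1$.

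*Upper bound.* We have $X^\top\mathcal M(X)=r^{-1/2}\|X\|(X^\top X)^{1/2}$ and $[(X^\top X)^{1/2}]_{11}\le[X^\top X]_{11}^{1/2}$. Cauchy–Schwarz gives

$$
\omega_1\sum_ip_i\kappa_{i1}\le\Big(\frac{\mathbb E\|X\|^2\;\mathbb E[X^\top X]_{11}}r\Big)^{1/2}=\sqrt{\bar\omega\omega_1}\sum_ip_i.
$$

Thus $\kappa\le\sqrt{\bar\omega/\omega_1}=\sqrt{\mathrm{sr}/r}$.

*High-dimensional limit.* Chebyshev's inequality gives $X^\top X/\sum_ip_i\to\operatorname{diag}(\omega_j)$ in probability. Hence $\mathcal M(X)=X\widehat K$ with $\widehat K\to\operatorname{diag}(\sqrt{\bar\omega/\omega_j})$, and likewise for $X'$.

Row $i$ of $X$, divided by $\sqrt{p_i}$, has a fixed Gaussian law. Along any choice of rows $i$, the integrand of (4) divided by $2p_i\omega_j$ therefore converges in law to $\sqrt{\bar\omega/\omega_j}$ times a squared standard Gaussian. Fatou's lemma gives $\liminf\min_i\kappa_{ij}\ge\sqrt{\bar\omega/\omega_j}\ge\sqrt{\mathrm{sr}/r}$ for every $j$. ∎

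### B.3 From LoRA updates to stochastic approximation

Write $\theta=\theta_0+\tau x$ with $x=(b,a)$, and set $x_t=(\theta_t-\theta_0)/(\eta t)$. Since $\mathcal T_{\tau b}=\mathcal T_b$, for $t\ge1$,

$$
x_{t+1}=x_t+\frac{h(x_t,\eta t)+\zeta_{t+1}}{t+1},\qquad h(x,\tau):=\mathbb E\big(\mathcal T_b(GA^\top),\ \tau b^\top G\big)-x. \tag{5}
$$

Here $A=A_0+\tau a$, the direction $G$ is drawn at $W_0+\tau bA$, and the $\zeta_t$ are martingale differences. The recursion also makes sense at $\eta=0$, where $x_t=(S_t/t,0)$. Put $x_*=(\mu,0)$, and identify a matrix $y$ with $(y,0)$.

**Lemma 10 (Linearization).** *The field $F$ is smooth where both factors have rank $r$. The field $h$ is smooth near $(x_*,0)$ and vanishes at that point. The map $J:=-D_xh(x_*,0)$ satisfies $JE_{ij}=\kappa_{ij}E_{ij}$ and is the identity on the orthogonal complement of all the $E_{ij}$. Moreover, $\langle\partial_\tau h(x_*,0),E_{ij}\rangle=\kappa_{ij}\langle\mu',E_{ij}\rangle$.*

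*Proof.* Choose locally a smooth orthonormal frame $O_b$ for the range of $Q_b$. Then $\mathcal M(Q_bGA^\top)=O_b\mathcal M(O_b^\top GA^\top)$. The last argument is a nondegenerate Gaussian matrix whose mean and covariance are smooth in the parameters. Since $\mathcal M$ has linear growth, we may differentiate the Gaussian density under the integral. This proves smoothness.

At $\tau=0$, put $e=b-\mu$. The identities $P_bb=b$ and $Q_bb=0$ give

$$
\mathcal T_b(\mu+\xi_0)-b=\mathcal T_b(\xi_0-e),\qquad \mathbb E\mathcal T_b(\xi_0-e)=-P_be-\mathbb E\mathcal M(Q_be+Q_b\xi_0). \tag{6}
$$

Viewed as a function of independent arguments $(b,e)$, the last expression vanishes whenever $e=0$. We may therefore freeze $b=\mu$ when differentiating. Differentiating the density gives

$$
\partial_{y_{kl}}\mathbb E\mathcal M(y+X)_{ij}\big|_{y=0}=\frac{\mathbb E[\mathcal M(X)_{ij}X_{kl}]}{p_k\omega_l}.
$$

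Sign changes of rows and columns show that this vanishes unless $(k,l)=(i,j)$. The $a$-component of $h(x,0)$ is $-a$, so $J$ is as stated.

At $(x_*,\tau)$, the matrix $Q_\mu GA^\top$ has mean $\tau Q_\mu\mu'+O(\tau^2)$. At zero mean, $\mathbb E\mathcal M$ vanishes for every covariance. Only the change of mean contributes to $\partial_\tau h$, which proves the last claim. ∎

Thus $J$ is symmetric, with least eigenvalue $\kappa$ and corresponding eigenspace $\mathcal Y$. Let $\Pi$ project onto $\mathcal Y$. The remainder $N(u,\tau):=h(x_*+u,\tau)+Ju$ satisfies, near $(0,0)$,

$$
\|N(0,\tau)\|\le C\tau,\qquad \|N(u,\tau)-N(u',\tau)\|\le C(\|u\|+\|u'\|+\tau)\|u-u'\|. \tag{7}
$$

The next lemma compares two trajectories. Let $g_t$ be the constant multiple of $\prod_{k=1}^t(1-\kappa/k)^{-1}$ with $g_t/t^\kappa\to1$.

**Lemma 11 (Perturbed linear recursion).** *Let $T\ge\|J\|_{\rm op}$, and suppose that*

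$$
\delta_{s+1}=\delta_s+\frac{-J\delta_s+\zeta_{s+1}+\varrho_s}{s+1}\qquad(T\le s<t).
$$

*Put $z_s=g_s\delta_s$, $m_t=\sum_{s=T+1}^tg_s\zeta_s/s$ and $m_t^*=\max_{s\le t}\|m_s\|$. Then*

$$
\|z_t-\Lambda_{T,t}z_T-w_t\|\le C\sum_{s=T}^{t-1}s^{\kappa-1}\|\varrho_s\|,
$$

*where $\Lambda_{T,t}$ is a contraction fixing $\mathcal Y$ pointwise, $\|w_t\|\le Cm_t^*$, and $\Pi w_t=\Pi m_t$. If the $\zeta_s$ are martingale differences with bounded second moments, then $\mathbb E(m_t^*)^2\le C\sum_{s=T+1}^ts^{2\kappa-2}$.*

*Proof.* Put $\Lambda_{s,t}=\prod_{k=s+1}^t(kI-J)/(k-\kappa)$. Unrolling the recursion gives

$$
z_t=\Lambda_{T,t}z_T+\sum_{s=T+1}^t\Lambda_{s,t}\frac{g_s}s(\zeta_s+\varrho_{s-1}).
$$

Let $w_t$ collect the terms in $\zeta$. In each eigendirection of $J$, the weight $\Lambda_{s,t}$ lies in $[0,1]$ and is nondecreasing in $s$. On $\mathcal Y$ it equals one. Summation by parts bounds each eigencoordinate of $w_t$ by $2m_t^*$. The last claim is Doob's inequality. ∎

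### B.4 Proofs of Theorem 3 and Corollary 4

*Small-rate limit.* The matrix $Q_{S_t}(\mu+\xi_t)$ has rank $r$ almost surely. Its flattening is $Q_{S_t}S_{t+1}$, so $S_{t+1}$ has rank $r$ too. Projectors and $\mathcal M$ are continuous at matrices of rank $r$. Induction on $t$ gives $x_t\to(S_t/t,0)$ almost surely as $\eta\to0$.

*Global convergence.* Put $e_t=S_t/t-\mu$. For a rank-$r$ projector $P=I-Q$, define

$$
\phi(P,e):=\|Pe\|^2+\langle Qe,\mathbb E\mathcal M(Qe+Q\xi_0)\rangle.
$$

By (6) and norm preservation,

$$
\mathbb E\big[\|e_{t+1}\|^2\mid\xi_0,\dots,\xi_{t-1}\big]=\|e_t\|^2-\frac{2\phi(P_{S_t},e_t)}{t+1}+\frac{\|e_t\|^2+\mathbb E\|\xi_0\|^2}{(t+1)^2}.
$$

By Fact 1, $\|e_t\|$ converges and $\sum_t\phi(P_{S_t},e_t)/t<\infty$ almost surely. The function $\phi$ is continuous, and it is positive for $e\ne0$ by Lemma 9. If the limit of $\|e_t\|$ were positive, compactness would bound $\phi(P_{S_t},e_t)$ below and the sum would diverge. Hence $e_t\to0$.

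*The three limits.* We have $\|e_t\|\le\|\mu\|+t^{-1}\sum_{s<t}\|\mu+\xi_s\|$. Thus $\zeta_t$ has uniformly bounded fourth moments, and its conditional fourth moments are almost surely bounded. By dominated convergence, its conditional covariance tends to that of $\mathcal T_\mu(\xi_0)$. Sign symmetry makes this covariance equal to $\operatorname{diag}(\nu_{ij})$ on the span of the $E_{ij}$.

Fact 2, Lemma 10 and (3) now give the three limits. Proposition 2 and $\kappa_{ij}^2\ge2\kappa_{ij}-1$ give $V_{ij}>p_i\omega_j$ in the first case.

*Absence of atoms.* Let $\kappa<\frac12$. Run a second walk $e'$ with the same $\xi_0,\dots,\xi_{T-1}$ and independent noise afterwards, and call its limit $Y'$. Apply Lemma 11 to $\delta=e-e'$. Here $\delta_T=0$, the noise is $\zeta-\zeta'$, and $\varrho_s=N(e_s,0)-N(e_s',0)$.

With probability tending to one as $T\to\infty$, bound (7) applies at all $s\ge T$. Both walks are almost surely $O(s^{-\kappa})$ and have the same law, so

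$$
\alpha_T:=C\sum_{s\ge T}\frac{\|e_s\|+\|e_s'\|}s\to0\quad\text{in probability}.
$$

The finite quantity $z^*=\sup_{s\ge T}\|z_s\|$ satisfies $z^*\le Cm_\infty^*+\alpha_Tz^*$. Hence $z^*=O_P(T^{\kappa-1/2})$. Applying $\Pi$ and letting $t\to\infty$ gives

$$
\|Y-Y'-\Pi m_\infty\|\le\alpha_Tz^*=o_P(T^{\kappa-1/2}).
$$

Fix $E_{ij}\in\mathcal Y$. The conditional variances of the increments of $T^{1/2-\kappa}\langle m_t,E_{ij}\rangle$ sum to $2\nu_{ij}/(1-2\kappa)+o_P(1)$. Their fourth moments sum to $O(1/T)$, and the terms beyond $T^2$ are negligible in $L^2$. The martingale central limit theorem [Hall and Heyde, 1980, Corollary 3.1] shows that $T^{1/2-\kappa}\langle Y-Y',E_{ij}\rangle$ has a nondegenerate Gaussian limit. In particular, $\mathbb P(Y=Y')\to0$.

For any $y$, conditional independence and Jensen's inequality give

$$
\mathbb P(Y=Y')\ge\mathbb E\big[\mathbb P(Y=y\mid\xi_0,\dots,\xi_{T-1})^2\big]\ge\mathbb P(Y=y)^2.
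$$

So $Y$ has no atoms. Since $|\cdot|_\mu$ is a norm on $\mathcal Y$, this proves Theorem 3.

*Warm-up.* In Corollary 4, $b_t=S_t/\binom{t+1}2$ satisfies

$$
b_{t+1}=b_t+\frac2{t+2}\{\mathcal T_{b_t}(\mu+\xi_t)-b_t\}.
$$

After an index shift, this is the recursion just analyzed with drift and noise doubled. The same proof applies. ∎

### B.5 Proof of Theorem 5

Write $\bar\theta=\theta_0+\tau\bar x$ and $\bar x=x_*+u$. The equation becomes $\tau u'=-Ju+N(u,\tau)$. Its solutions with $u(0+)=0$ are those of

$$
u(\tau)=\int_0^1z^J\,N(u(z\tau),z\tau)\,\frac{dz}z. \tag{8}
$$

Since $\|z^J\|_{\rm op}=z^\kappa$, bound (7) makes the right side a contraction on a small ball of $C([0,\tau_0])$ when $\tau_0$ is small. Its fixed point satisfies $\|u(\tau)\|\le C\tau$. Smoothness of $F$ gives a unique maximal continuation.

Substituting $N(u(\tau),\tau)=\tau\,\partial_\tau h(x_*,0)+O(\tau^2)$ into (8) yields

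$$
u(\tau)=\tau(I+J)^{-1}\partial_\tau h(x_*,0)+O(\tau^2).
$$

Lemma 10 now gives the expansion. ∎

### B.6 Proof of Theorem 6

Fix a small $\epsilon\in(0,\tau)$ and put $t_\epsilon=\lfloor\epsilon/\eta\rfloor$. We follow $\delta_s:=x_s-\bar x(\eta s)$ from a large fixed step $T$ to $t_\epsilon$, and then to $t$.

*Discretization.* The function $\psi(v):=h(\bar x(v),v)=v\bar x'(v)$ is $O(v)$. Hence $\bar x$ is Lipschitz near zero, and so is $\psi$. For $1\le s\le t_\epsilon$,

$$
(s+1)\{\bar x(\eta s+\eta)-\bar x(\eta s)\}=\int_s^{s+1}\frac{s+1}k\,\psi(\eta k)\,dk=\psi(\eta s)+O(\eta).
$$

By (5) and (7), as long as $\delta_s$ is small it obeys the recursion of Lemma 11 with

$$
\|\varrho_s\|\le C(\|\delta_s\|+\eta s)\|\delta_s\|+C\eta.
$$

*From $T$ to $t_\epsilon$.* Put $\beta=\kappa/3<\min\{\kappa,\frac12\}$. Let $\sigma$ be the first $s\ge T$ with $\|\delta_s\|>s^{-\beta}$. Stop $m$ at $\sigma\wedge t_\epsilon$, so that its noise terms have bounded second moments. For $T\le s\le\sigma\wedge t_\epsilon$, Lemma 11 gives

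$$
\|z_s-\Lambda_{T,s}z_T\|\le Cm_s^*+C\eta s^\kappa+C(T^{-\beta}+\epsilon)\max_{T\le k\le s}\|z_k\|.
$$

Take $T$ large and $\epsilon$ small enough that the last coefficient is at most $\frac12$. Taking maxima and absorbing that term gives

$$
\|z_s-\Lambda_{T,s}z_T\|\le C\{m_s^*+\eta s^\kappa+(T^{-\beta}+\epsilon)\|z_T\|\}. \tag{9}
$$

In particular,

$$
s^\beta\|\delta_s\|\le C\{s^{\beta-\kappa}m_s^*+\eta^{1-\beta}+T^\beta\|\delta_T\|\}.
$$

As $\eta\to0$, the last term in braces tends to $T^\beta\|e_T\|$, which vanishes in probability as $T\to\infty$ by Section B.4. For the first term, Lemma 11 on dyadic blocks gives

$$
\mathbb E\sup_{s\ge T}s^{\beta-\kappa}m_s^*\le C\sum_{k\ge0}(2^kT)^{\beta-\min\{\kappa,1/2\}}\sqrt{\log(2^kT)},
$$

which also tends to zero. Hence $\lim_{T\to\infty}\limsup_{\eta\to0}\mathbb P(\sigma\le t_\epsilon)=0$.

At $s=t_\epsilon$, (9) gives $\delta_{t_\epsilon}=O_P(\sqrt\eta)$ if $\kappa>\frac12$, and $O_P(\sqrt{\eta\log(1/\eta)})$ if $\kappa=\frac12$. If $\kappa<\frac12$, use $\Lambda_{T,s}Y=Y$, $g_Te_T\to Y$ and $\mathbb E(m_{t_\epsilon}^*)^2\le CT^{2\kappa-1}$. Letting $\eta\to0$ and then $T\to\infty$ yields

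$$
\|t_\epsilon^\kappa\delta_{t_\epsilon}-Y\|\le C\epsilon\|Y\|+o_P(1). \tag{10}
$$

*From $t_\epsilon$ to $t$.* The field $F$ is smooth near the compact arc $\bar\theta([\epsilon,\tau])$. Fact 3 and smooth dependence of the flow on its starting point give

$$
\delta_t=(\epsilon/\tau)^\kappa\,\Phi(\tau,\epsilon)\,\delta_{t_\epsilon}+O_P(\|\delta_{t_\epsilon}\|^2+\sqrt\eta). \tag{11}
$$

Here $\Phi$ is the propagator of the rescaled variational equation

$$
v\,w'(v)=\{\kappa I+D_xh(\bar x(v),v)\}w(v)=\{\kappa I-J+O(v)\}w(v).
$$

Since $\theta_t-\bar\theta(\tau)=\eta t\,\delta_t+O(\eta)$, this proves the claims for $\kappa\ge\frac12$.

Because $J\succeq\kappa I$, the norm of $\Phi(\tau,\epsilon)$ is bounded uniformly in $\epsilon$. For $y\in\mathcal Y$,

$$
\partial_\epsilon\Phi(\tau,\epsilon)y=-\epsilon^{-1}\Phi(\tau,\epsilon)\{\kappa I-J+O(\epsilon)\}y=O(\|y\|).
$$

Thus $\Phi(\tau,0+)y$ exists, and it equals $y+O(\tau)\|y\|$ as $\tau\downarrow0$. This map is injective for small $\tau$. It is then injective for all $\tau<\tau_*$, because propagators between positive times are invertible.

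Combining (10) with (11) and letting $\epsilon\to0$ gives $t^\kappa\delta_t\to\Phi(\tau,0+)Y$ in probability. The theorem follows with $\Psi_\tau=\tau^{1-\kappa}\Phi(\tau,0+)$. ∎

### B.7 Proof of Theorem 7

Write $P_t,Q_t$ for the projectors of $S_t$, and put $b_t=S_t/t=\mu+e_t$.

*Preliminary bounds.* Fading memory gives $\|\xi_s^\top\xi_t\|\le C\lambda^{|t-s|}$. The Schur test and nondegeneracy then give, for $r\times r$ matrices $\Theta_s$,

$$
c\sum_s\|\Theta_s\|^2\le\Big\|\sum_sQ_\mu\xi_s\Theta_s\Big\|^2\le\Big\|\sum_s\xi_s\Theta_s\Big\|^2\le C\sum_s\|\Theta_s\|^2. \tag{12}
$$

The two comparison rules have $S_t=\sum_{s<t}D_sC_s$, where $C_s$ converges to an invertible matrix. Their rate $1/t$ follows from (12) and (3).

For orthogonal flattening, the columns of $S_t$ lie in the range of $H_t$. Nondegeneracy therefore gives $D_t^\top Q_tD_t\succeq D_t^\top(I-H_t)D_t\succeq cI$. Hence $S_{t+1}$ has rank $r$, and $\mathcal M(Q_tD_t)=Q_tD_tK_t$ with $r^{-1/2}I\preceq K_t\preceq CI$. Also,

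$$
\|S_t^\top\xi_t\|\le\sum_{s<t}\|D_s\|\,\|H_{s+1}\xi_t\|\le C.
$$

Consequently $\|e_t^\top\xi_t\|\le C/t$ and $\|P_t\xi_t\|\le C/\sigma_{\min}(S_t)$.

*Convergence.* By (3), $\operatorname{rot}(S_t,S_{t+1})\ge c/\sigma_{\min}(S_{t+1})^2$. If the first alternative fails, then $\sigma_{\min}(S_t)\to\infty$ and so $P_t\xi_t\to0$. The latter holds trivially if $H_t\xi_t=0$.

Assume from now on that $P_t\xi_t\to0$. As in (6),

$$
e_{t+1}=e_t+\frac{(\xi_t-e_t)K_t+P_t(\xi_t-e_t)(I-K_t)}{t+1}. \tag{13}
$$

The sequence $e_t$ is bounded, and $\langle e,P_te+Q_teK_t\rangle\ge r^{-1/2}\|e\|^2$. Therefore

$$
\|e_{t+1}\|^2\le\Big(1-\frac{2r^{-1/2}}{t+1}\Big)\|e_t\|^2+\frac Ct\Big(\|P_t\xi_t\|+\frac1t\Big).
$$

It follows that $e_t\to0$. Then $\sigma_{\min}(S_t)\asymp t$, so $\|P_t\xi_t\|=O(1/t)$. The same inequality now gives $\|e_t\|=O(t^{-\beta})$ with $\beta=1/(2\sqrt r)$.

*Exact order.* Since $Q_tD_t=\xi_t-P_t\xi_t-Q_te_t$, we have $K_t=K+O(t^{-\beta})$. Here $K=\sqrt{\bar\omega}\,\Omega^{-1/2}$ has least eigenvalue $\kappa$.

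Put $n_t=Q_\mu b_t$, so that $Q_\mu P_t=n_t(b_t^\top b_t)^{-1}b_t^\top$. Applying $Q_\mu$ to (13) gives

$$
n_{t+1}=n_t\Big(I-\frac{K+O(t^{-\beta})}{t+1}\Big)+\frac{Q_\mu\xi_tK_t}{t+1},\qquad n_1=Q_\mu\xi_0K_0,
$$

where the error term is an $r\times r$ matrix. Hence

$$
n_t=\sum_{s=1}^t\frac1s\,Q_\mu\xi_{s-1}K_{s-1}\Xi_{s,t},
$$

with $\Xi_{s,t}$ the product of the bracketed factors from step $s$ to step $t-1$.

For large $k$, the $k$th factor divided by $1-\kappa/(k+1)$ is within $O(k^{-1-\beta})$ of a contraction that fixes a top eigenvector of $\Omega$. These errors are summable. Thus $\|\Xi_{s,t}\|\le C(s/t)^\kappa$ for all $s$, and $\|\Xi_{s,t}\|\ge c(s/t)^\kappa$ for all $s$ above a fixed threshold. By (12) and (3),

$$
\operatorname{rot}(\mu,S_t)\asymp\|n_t\|^2\asymp t^{-2\kappa}\sum_{s\le t}s^{2\kappa-2}.
$$

This gives the three orders.

*Comparison at every step.* Under the additional hypotheses, $D_t^\top D_t$ is constant. Full flattening therefore has the same span as $\widehat S_t=\sum_{s<t}D_s$. Since $\widehat S_t^\top\widehat S_t=t^2\mu^\top\mu+t\Omega$ and $\widehat S_t^\top Q_\mu\widehat S_t=t\Omega$, equation (3) gives the stated trace.

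For $s<t$, the columns of $D_s-\widehat S_t/t$ are orthogonal to those of both $\mu$ and $\widehat S_t$. So the projector $\widehat P$ onto the span of $D_0,\dots,D_{t-1}$ satisfies $\widehat PP_\mu=P_{\widehat S_t}P_\mu$. Finally, $P_t\preceq\widehat P$ gives $\operatorname{tr}(P_tP_\mu)\le\operatorname{tr}(P_{\widehat S_t}P_\mu)$, which is the claimed inequality. ∎

### B.8 Standard tools

**Fact 1 (Robbins and Siegmund, 1971).** Let $V_t,\phi_t\ge0$ be adapted, with $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+a_t)V_t-\phi_t+c_t$ for summable $a_t,c_t\ge0$. Then, almost surely, $V_t$ has a finite limit and $\sum_t\phi_t<\infty$.

**Fact 2 (Zhang, 2016, Theorems 2.1–2.3, symmetric case).** Let $e_{t+1}=e_t+\{f(e_t)+\zeta_{t+1}\}/(t+1)$ converge to zero almost surely. Suppose $f(e)=-Je+O(\|e\|^2)$, where $J$ is symmetric with least eigenvalue $\kappa>0$ and corresponding eigenprojector $\Pi$. Suppose the martingale differences $\zeta_t$ have almost surely bounded conditional fourth moments, and their conditional covariances converge almost surely to a constant $\mathcal C$.

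- If $\kappa>\frac12$, then $\sqrt t\,e_t\Rightarrow\mathcal N\big(0,\int_0^\infty e^{-(J-I/2)u}\,\mathcal C\,e^{-(J-I/2)u}\,du\big)$.
- If $\kappa=\frac12$, then $\sqrt{t/\log t}\,e_t\Rightarrow\mathcal N(0,\Pi\mathcal C\Pi)$.
- If $\kappa<\frac12$, then $t^\kappa e_t$ converges almost surely to a random vector in the range of $\Pi$.

**Fact 3 (Tracking a smooth flow).** Let $\theta_{t+1}=\theta_t+\eta\{F(\theta_t)+\zeta_{t+1}\}$. Suppose that, near a compact solution arc of $\dot\theta=F(\theta)$, the field $F$ is smooth and the martingale differences $\zeta_t$ have bounded conditional variances. Suppose the starting point converges in probability to that of the arc. Then, over the duration of the arc, the iterates stay within $O_P(\sqrt\eta)$ of the solution with the same starting point. This follows by stopping on exit from a neighborhood of the arc and applying the Doob and Gronwall inequalities.
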